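# A SQUARE ROOT BARRIER FOR LOCAL REGULARIZATION OF STOCHASTIC MATHEMATICAL PROGRAMS WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two stage stochastic programs whose second stage equation has many solutions, one of which is selected by regularization. The convergence analysis of Meng and Xu assumes that the selection is Lipschitz in the first stage variable. We show that no *local* scheme secures this, even for monotone equations with Lipschitz solution sets. Here local means that the regularized equation near a solution depends only on the original equation near that solution. For a single $C^\infty$ stochastic equation in two unknowns, the selection of every local scheme fails to be Hölder of any order above $1/2$, at any given point and with probability close to one. For an associated program, local minimizers of the sample average approximations accumulate at every feasible point if the regularization parameter decreases fast enough. In three or more unknowns, for 1-Lipschitz solution sets in a ball of radius $\kappa$, the best worst case modulus of continuity of a local scheme is asymptotically $\sqrt{2\kappa t}$. The scheme of Meng and Xu attains it. The same bound holds for the regularized solutions of monotone linear complementarity problems on a shifted orthant in eight or more unknowns, for schemes that use only function values.

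**Key words.** regularization methods, Lipschitz selections, lower bounds, sample average approximation, $P_0$-variational inequality

**AMS subject classifications.** 90C15, 90C31, 90C33, 54C65

## 1. Introduction.

This paper is concerned with the stochastic program

$$\min_{x\in\mathcal X}\ \mathbb E[f(x,y(x,\xi),\xi)], \tag{1}$$

in which $\xi$ is a random vector and $y(x,\xi)\in\mathbb R^n$ is one of possibly many solutions of

$$H(x,y,\xi)=0. \tag{2}$$

Stochastic mathematical programs with equilibrium constraints (SMPECs) take this form when the leader is neither optimistic nor pessimistic about the followers' equilibrium.

Meng and Xu [8] let a regularization make the choice. They replace (2) by an equation $R(x,y,\xi,\mu)=0$ with a unique solution $\tilde y(x,\xi,\mu)$, and define $y(x,\xi)$ as its limit for $\mu\downarrow0$. They then prove that stationary points of the regularized sample average approximation (SAA) problems accumulate only at generalized stationary points of (1). No relation between $\mu$ and the sample size is required. One of their hypotheses [8, Theorems 2.4, 3.11, and 4.1] is

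$$\|\tilde y(x',\xi,\mu)-\tilde y(x,\xi,\mu)\|\le L(\xi)\|x'-x\|, \tag{3}$$

which makes $y(\cdot,\xi)$ Lipschitz.

Condition (3) concerns the regularization, and [8] leaves wide freedom in choosing $R$. One would like to use this freedom to derive (3) from assumptions on (2) alone. The most favorable case is a monotone equation whose solution set is bounded and Lipschitz in $x$ for the Hausdorff distance. For Lipschitz $f$, the optimistic value function is then Lipschitz [4, Theorem 3.1]. A Lipschitz selection also exists, namely, the Steiner point of the solution set [10]. We ask whether a regularization can find such a selection.

For particular methods the answer is known to be negative. Tikhonov regularization selects the point of least norm. This point is $1/2$-Hölder in the set but not Lipschitz; see Daniel [5], Aubin and Cellina [2, Chapter 1], and Attouch and Wets [1]. Chazal, Cohen-Steiner, and Mérigot [3] obtained the exponent $1/2$ for projections in an integral norm, and tested its sharpness with regular polygons, which we also use. Robinson [11] gave a strongly convex parametric program whose solution is not Lipschitz. The regularity of optimistic selection has recently been studied in [7]. These results treat a specified selection and leave open whether another regularizer, barrier, or smoothing function does better. We know of no earlier lower bound that covers all of them.

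Our argument uses two features that these methods share: the regularized equation has a unique solution, and it is built locally from $H$. Hence two equations that coincide near the selected point have the same selection. This is a local relative of Nash's independence of irrelevant alternatives [9].

Our contributions are as follows.

- We construct one smooth monotone stochastic equation on which no local scheme achieves a prescribed modulus of continuity $o(\sqrt t)$ (Theorem 3.1). The scheme may depend on $x$, but it sees $\xi$ only through the equation.
- For $n\ge3$ and 1-Lipschitz solution sets in a ball of radius $\kappa$, the optimal worst case modulus of local schemes is $(1+o(1))\sqrt{2\kappa t}$ (Theorem 3.4). The scheme of [8] is thus optimal, including the constant. The lower bound persists for piecewise affine equations with an error bound uniform in $t$.
- On one program, every local scheme produces SAA local minimizers that accumulate everywhere if $\mu$ decreases fast enough (Theorem 4.1).
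- For $n\ge8$, the bound $\sqrt{2\kappa t}$ extends to the regularized solutions of linear complementarity problems on a shifted orthant, for schemes that use only function values (Theorem 5.2). For $P_0$-functions, a Lipschitz solution set may have no continuous selection at all (Example 5.3).

Section 2 defines local schemes and gives the upper bound. Section 3 proves the lower bounds, and section 4 treats the SAA problems. Section 5 deals with SMPECs, and section 6 lists what remains open. Two longer proofs are in the appendix.

## 2. Preliminaries and local regularization schemes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(r)$ for the closed ball of radius $r$ about the origin, $\Pi_C$ for the projection onto $C$, and $\mathbb H$ for the Hausdorff distance. Sums of sets are Minkowski sums, and $u_+:=\max\{u,0\}$. We fix $\kappa>0$ and put $\mathcal O:=\operatorname{int}\mathcal B(\kappa)$. The variable $x$ is scalar except in Example 5.3.

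### 2.1. Preliminaries.

A *tube* is a mapping $K$ from $\mathbb R$ to the nonempty compact convex subsets of $\mathcal O\subset\mathbb R^n$ such that

$$\mathbb H(K(x),K(x'))\le|x-x'|.$$

Two tubes *agree near* $(x,\bar y)$ if their graphs coincide in a neighborhood of that point.

Consider mappings $H(x,y)=\nabla_y\Phi(x,y)$, with $\Phi(x,\cdot)$ convex, whose solution mapping $S_H(x):=\{y:H(x,y)=0\}$ is a tube. Let $\mathcal H^\infty$ consist of those that are $C^\infty$, and $\mathcal H^{\rm pa}$ of those that are continuous and piecewise affine. The first lemma realizes every tube by a smooth equation in a local way.

**LEMMA 2.1.** *To each tube $K$ one can assign $H_K\in\mathcal H^\infty$ with solution mapping $K$ so that the following hold:*

(i) *if $K+\xi$ is a tube, then $H_{K+\xi}(x,y)=H_K(x,y-\xi)$;*

(ii) *if $K$ and $K'$ agree near $(x,\bar y)$ and $\bar y\in K(x)$, then $H_K=H_{K'}$ near $(x,\bar y)$.*

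*Proof.* The function $d(x,y):=\operatorname{dist}(y,K(x))$ is convex in $y$ and 1-Lipschitz for the norm $|x|+\|y\|$, which we use in this proof. Fix $C^\infty$ probability densities $\varrho_j$ supported within $2^{-j}$ of the origin. Choose $w_j>0$ with $w_j\|D^\alpha\varrho_j\|_{L^1}\le2^{-j}$ for $|\alpha|\le j$. Set

$$\Phi_K:=\sum_{j\ge1}w_j\,\varrho_j*(d-2^{1-j})_+,\qquad H_K:=\nabla_y\Phi_K .$$

The series converges locally uniformly with all derivatives. Its $j$th term is nonnegative and convex in $y$. It vanishes where $d\le2^{-j}$ and is positive where $d>3\cdot2^{-j}$. Hence $K(x)$ is the set of minimizers of $\Phi_K(x,\cdot)$, which is the zero set of $H_K(x,\cdot)$. Part (i) is clear.

For (ii), the two distance functions coincide within $2^{1-j_0}$ of $(x,\bar y)$ for some $j_0$, because the relevant nearest points are close to $\bar y$. Within $2^{-j_0}$ of $(x,\bar y)$, the terms with $j\ge j_0$ therefore coincide, and those with $j<j_0$ vanish. ∎

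### 2.2. Local regularization schemes.

A regularization method is a recipe that applies to a whole class of equations. We formalize it as follows.

**DEFINITION 2.2.** *Let $\mathcal H$ be $\mathcal H^\infty$ or $\mathcal H^{\rm pa}$. A* scheme *on $\mathcal H$ assigns to each $H\in\mathcal H$ a function $R_H(x,y,\mu)$, $\mu\in(0,\mu_0)$, such that*

(i) *$R_H(x,\cdot,\mu)$ has a unique zero $\tilde y_H(x,\mu)$;*

(ii) *$\tilde y_H(x,\mu)$ converges to a point $y_H(x)\in S_H(x)$ as $\mu\downarrow0$;*

(iii) *with $H^\xi(x,y):=H(x,y-\xi)$, the point $\tilde y_{H^\xi}(x,\mu)$ is continuous in $(x,\xi,\mu)$ as long as $H^\xi\in\mathcal H$.*

*The scheme is* local *if, in addition,*

(iv) *whenever $H,H'\in\mathcal H$ coincide near $(x,\bar y)$ and $\bar y\in S_H(x)$, there is a neighborhood of $\bar y$ on which $R_H(x,\cdot,\mu)=R_{H'}(x,\cdot,\mu)$ for all sufficiently small $\mu$.*

A scheme is applied to (2) scenario by scenario, that is, to $H(\cdot,\cdot,\xi)$. Conditions (i)–(iii) correspond to Definition 2.1(iv) and assumption (7) of [8].

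Condition (iv) holds whenever $R_H(x,y,\mu)$ is computed from $x$, $y$, $\mu$, and the restriction of $H$ to a ball about $(x,y)$ whose radius tends to zero with $\mu$. The computation may use derivatives of any order and need not come from a variational principle. The simplest example is $H+\mu\nabla g$ with $g$ smooth and strongly convex.

**LEMMA 2.3.** *For a local scheme, if $H$ and $H'$ coincide near $(x,y_H(x))$, then $y_{H'}(x)=y_H(x)$.*

*Proof.* For small $\mu$, the point $\tilde y_H(x,\mu)$ lies in the neighborhood given by (iv). It is then a zero of $R_{H'}(x,\cdot,\mu)$, so it equals $\tilde y_{H'}(x,\mu)$. ∎

For a local scheme on $\mathcal H^\infty$, write $y_K$ for $y_{H_K}$. Lemmas 2.1 and 2.3 give

$$K\text{ and }K'\text{ agree near }(x,y_K(x))\quad\Longrightarrow\quad y_{K'}(x)=y_K(x). \tag{4}$$

We next recall the scheme of [8, section 5] for the variational inequality (VI) defined by $F(x,\cdot)$ on a box $\Upsilon=\{y:a\le y\le b\}$. Each of $a$ and $b$ is entirely finite or entirely infinite. Let $g(u):=(u+\sqrt{u^2+4\mu^2})/2$, with $g(-\infty):=0$, and let

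$$p_i(\mu,y):=y_i+g(a_i-y_i)-g(y_i-b_i).$$

The scheme is

$$R(x,y,\mu)=F(x,p(\mu,y))+y-p(\mu,y)+\mu y. \tag{5}$$

If $F$ is continuously differentiable and monotone in $y$, then (5) has a unique zero, which depends continuously on $\mu>0$ and on the parameters of $F$ [8, Proposition 5.3]. For $\Upsilon=\mathbb R^n$, (5) is the Tikhonov regularization $F+\mu y$, and continuity of $F$ suffices.

The following upper bound is essentially classical [1, 5]. We prove it because the constant matters.

**PROPOSITION 2.4.** *Let $F$ be continuous and monotone in $y$. Suppose that, for $x$ in a compact interval, the solution set of the VI is nonempty, contained in $\mathcal O$, and 1-Lipschitz in $x$. Let $z^*(x)$ be its point of least norm, and let $\tilde y(x,\mu)$ be a zero of* (5). *Then $p(\mu,\tilde y)\to z^*$ and $\tilde y\to z^*-F(x,z^*)$ uniformly in $x$ as $\mu\downarrow0$, and*

$$\|z^*(x)-z^*(x')\|\le\sqrt{2\kappa|x-x'|}. \tag{6}$$

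*Proof.* The point $z^*(x')$ is within $|x-x'|$ of the convex solution set at $x$. Hence

$$\langle z^*(x),z^*(x')-z^*(x)\rangle\ge-\kappa|x-x'|.$$

Exchanging $x$ and $x'$ and adding gives (6).

Put $y=\tilde y(x,\mu)$ and $z=p(\mu,y)$. We have $g(u)-g(-u)=u$ and $g(u)g(-u)=\mu^2$. For finite bounds, the first identity gives $0\le z_i-a_i\le g(y_i-a_i)$ and $0\le b_i-z_i\le g(b_i-y_i)$. Omitting terms with infinite bounds, we obtain

$$(y_i-z_i)(z_i-z_i^*)\ge-g(y_i-b_i)(b_i-z_i)-g(a_i-y_i)(z_i-a_i)\ge-2\mu^2 .$$

The regularized equation reads $F(x,z)+(1+\mu)(y-z)+\mu z=0$. Monotonicity gives $\langle F(x,z),z-z^*\rangle\ge0$. Therefore

$$\langle z,z-z^*(x)\rangle\le2n\mu(1+\mu). \tag{7}$$

Thus $z$ is bounded, and so is $y=(z-F(x,z))/(1+\mu)$.

Let $(\bar x,\bar y,\bar z)$ be a limit point of $(x,y,z)$ as $\mu\downarrow0$. Since $\|p(\mu,y)-\Pi_\Upsilon y\|\le\sqrt n\,\mu$, we have $\bar z=\Pi_\Upsilon(\bar z-F(\bar x,\bar z))$. So $\bar z$ solves the VI at $\bar x$. By (6) and (7), $\|\bar z\|\le\|z^*(\bar x)\|$, whence $\bar z=z^*(\bar x)$. ∎

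If $\Upsilon\supset\mathcal O$ and $F\in\mathcal H^\infty$, the solutions of the VI are the zeros of $F$. Moreover, $p(\mu,y)\to y$ uniformly on $\mathcal O$. So (5) is a local scheme on $\mathcal H^\infty$ and satisfies (6). With $\Upsilon=\mathbb R^n$, the same is true on $\mathcal H^{\rm pa}$.

*Remark* 2.5. Locality cannot be omitted from our lower bounds. Let $\operatorname{St}$ denote the Steiner point, a Lipschitz selection of compact convex sets [10]. Then $H+\mu(y-\operatorname{St}(S_H(x)))$ satisfies (i)–(iii) and (3). To write down this equation, however, one needs the entire solution set.

## 3. Continuity of the selected solution.

In this section, we show that local schemes cannot improve on (6). We treat the exponent first and the constant second.

### 3.1. One equation on which all local schemes fail.

Let $n\ge2$, and regard $\mathbb R^2$ as a subspace of $\mathbb R^n$. Let $\xi$ be uniformly distributed on the planar disc $\Xi$ of radius $\kappa/2$ about the origin.

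**THEOREM 3.1.** *Let $\varepsilon\in(0,1)$, and let $\varphi$ be a positive nondecreasing function with $\varphi(t)=o(\sqrt t)$ as $t\downarrow0$. There is a planar tube $K$, with $0\in K(x)\subset\mathcal B(\kappa/4)$, such that the equation*

$$H(x,y,\xi):=H_K(x,y-\xi)=0 \tag{8}$$

*has the following property. For every local scheme on $\mathcal H^\infty$ and every $x$, there are points $x_k>x$ tending to $x$ for which the selected solution satisfies*

$$P\big(\|y(x_k,\xi)-y(x,\xi)\|\ge k\,\varphi(x_k-x)\big)\ge1-\varepsilon-2^{-k}. \tag{9}$$

*In particular, the quotients $\|y(x_k,\xi)-y(x,\xi)\|/\varphi(x_k-x)$ are unbounded with probability at least $1-\varepsilon$, and their expectations tend to infinity.*

The choice $\varphi(t)=\sqrt t/\log(e+1/t)$ excludes all Hölder exponents above $1/2$. In particular, (3) fails for every local scheme, although (8) has the solution $y=\xi$, which does not depend on $x$.

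The idea is that a local scheme must usually select a vertex of a small, randomly placed polygon. The vertices of a polygon with many sides can move much faster than the polygon itself.

We construct $K$ as a sum of such polygons. Put $r_1:=\varepsilon\kappa/24$. Given $r_k$ and an integer $m_k\ge3$, inscribe a regular $2m_k$-gon in the circle of radius $r_k$ about the origin. Let $\ell_k$ be its side length, and set

$$t_k:=\frac{2^{k-1}\ell_k^2}{r_k},\qquad Q_k:=\prod_{j<k}2m_j,\qquad \eta_k:=\frac{2^{-k}\ell_k}{24Q_k}.$$

As $m_k\to\infty$, we have $t_k\to0$, while $\eta_k/\sqrt{t_k}$ stays constant. We can therefore choose $m_k$ so that

$$t_k\le2^{-k},\qquad t_k\sum_{j<k}\ell_j/t_j\le\eta_k,\qquad k\varphi(t_k)\le\eta_k. \tag{10}$$

Then put $r_{k+1}:=\eta_k/2$. It follows that $r_{k+1}\le r_k/2$ and $\sum_{j>k}r_j\le\eta_k$.

Alternate vertices of the $2m_k$-gon form two regular $m_k$-gons $P_k$ and $P_k'$. With $\lambda_k(x):=\operatorname{dist}(x/t_k,2\mathbb Z)\in[0,1]$, define

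$$K(x):=\sum_{k\ge1}\big[(1-\lambda_k(x))P_k+\lambda_k(x)P_k'\big].$$

Both $P_k$ and $P'_k$ lie between the discs of radii $r_k\cos(\pi/m_k)$ and $r_k$. Hence

$$\mathbb H(P_k,P_k')\le r_k(1-\cos(\pi/m_k))=\ell_k^2/(2r_k)=2^{-k}t_k .$$

The $k$th summand is thus $2^{-k}$-Lipschitz, and $K$ is a tube. It lies between the discs of radii $r_1/2$ and $2r_1$.

Let $V_k(x)$ consist of the points $(1-\lambda_k(x))v+\lambda_k(x)v'$, where $v\in P_k$ and $v'\in P_k'$ are adjacent vertices of the $2m_k$-gon. There is one such point on each side, and it moves back and forth at speed $\ell_k/t_k$. Put $V(x):=\sum_kV_k(x)$.

**LEMMA 3.2.** *For all $q\in\mathbb R^2$, $x$, and $k$, the set of $x'\in[x,x+t_k]$ with $\operatorname{dist}(q,V(x'))\le\eta_k$ has measure at most $2^{-k}t_k$.*

*Proof.* By (10), the levels below $k$ move by at most $\eta_k$ in total over this interval. The levels above $k$ contribute at most $\eta_k$. So for each $x'$ in the set, $V_k(x')$ meets a disc of radius $3\eta_k$ with center in $q-\sum_{j<k}V_j(x)$. There are at most $Q_k$ such discs.

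Nonadjacent sides of the $2m_k$-gon are at least $\ell_k>6\eta_k$ apart, so each disc meets at most two sides. Each moving point passes any position at most twice during the interval. The measure is therefore at most

$$Q_k\cdot2\cdot2\cdot6\eta_k\,t_k/\ell_k=2^{-k}t_k. \qquad ∎$$

**LEMMA 3.3.** *For every local scheme on $\mathcal H^\infty$ and every $x$, we have $P(y(x,\xi)-\xi\notin V(x))\le\varepsilon$.*

*Proof.* All interiors are taken in the plane. Note that $y(x,\xi)=y_{K+\xi}(x)$. This function is Borel by Definition 2.2(ii) and (iii).

The face $E(x)$ of $K(x)$ with a given outer normal $\nu$ is the sum of the corresponding faces of the summands. Its endpoints have the form

$$\sum_k[(1-\lambda_k(x))v_k+\lambda_k(x)v_k'],$$

where $v_k$ and $v_k'$ are vertices of $P_k$ and $P_k'$ that maximize $\langle\nu,\cdot\rangle$ and do not depend on $x$. Both vertices make an angle of at most $\pi/m_k$ with $\nu$. The angle between them is an odd multiple of $\pi/m_k$, so they are adjacent. Thus the endpoints lie in $V(x)$ and are continuous in $x$.

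Consequently, a point of $K(x)\setminus V(x)$ lies either in the interior of $K(x)$ or in the relative interior of an edge, that is, of a nondegenerate face. There are countably many edges, of total length at most $4\pi r_1$.

Suppose first that $y(x,\xi)-\xi$ is an interior point. Then $K+\xi$ agrees near $(x,y(x,\xi))$ with the constant tube $D$ given by the disc of radius $3\kappa/4$. By (4), $y(x,\xi)=y_D(x)$. Hence $\xi\in y_D(x)-K(x)$, a set of area at most $4\pi r_1^2$.

Next fix an edge $E(x)$ with normal $\nu$, and let

$$A:=\{\xi\in\Xi:y(x,\xi)-\xi\in\operatorname{ri}E(x)\}.$$

Take $\xi,\xi'\in A$ with $\xi'-\xi\perp\nu$, and consider the tube $K':=K+[\xi,\xi']$. For each $x'$, the sets $K'(x')$, $K(x')+\xi$, and $K(x')+\xi'$ have the same supporting half-plane with normal $\nu$.

The set $K(x')$ contains the triangle $\operatorname{conv}(\{0\}\cup E(x'))$, which varies continuously. Hence, for $x'$ near $x$, the set $K(x')+\xi$ coincides with the half-plane in a fixed neighborhood of $y(x,\xi)$. So does $K'(x')$, which lies between the two. By (4), $y_{K'}(x)=y(x,\xi)$.

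The same argument gives $y_{K'}(x)=y(x,\xi')$. It follows that $\|\xi-\xi'\|$ is at most the length of $E(x)$. By Fubini's theorem, the area of $A$ is at most $\kappa$ times that length.

The exceptional values of $\xi$ thus have total area at most $4\pi r_1^2+4\pi r_1\kappa\le6\pi r_1\kappa=\varepsilon\pi\kappa^2/4$. ∎

*Proof of Theorem* 3.1. Let $x'$ be uniform on $(x,x+t_k)$ and independent of $\xi$. Apply Lemma 3.3 at $x'$, and Lemma 3.2 with $q=y(x,\xi)-\xi$. With probability at least $1-\varepsilon-2^{-k}$, we have

$$y(x',\xi)-\xi\in V(x')\quad\text{and}\quad\operatorname{dist}(q,V(x'))>\eta_k.$$

In that event, $\|y(x',\xi)-y(x,\xi)\|>\eta_k\ge k\varphi(x'-x)$. Some value $x_k$ of $x'$ therefore satisfies (9). By Fatou's lemma, infinitely many of the events in (9) occur with probability at least $1-\varepsilon$. The assertion on expectations follows directly from (9). ∎

### 3.2. The optimal constant.

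We now let the equation depend on the scheme and on the distance $t$ between the two decisions. This gives the exact constant. It also shows that the barrier is not caused by the degeneracy of $H_K$, all of whose derivatives vanish on the solution set.

**THEOREM 3.4.** *Let $n\ge3$ and $\varepsilon\in(0,1/2]$, and let $\mathcal H$ be $\mathcal H^\infty$ or $\mathcal H^{\rm pa}$. There is $t_0>0$ such that, for every $t\in(0,t_0)$ and every local scheme on $\mathcal H$, some $H\in\mathcal H$ satisfies*

$$\|y_H(t)-y_H(0)\|\ge(1-\varepsilon)^3\sqrt{2\kappa t}. \tag{11}$$

*In the piecewise affine case, $H$ can be taken 2-Lipschitz in each of $x$ and $y$, with the error bound*

$$\operatorname{dist}(y,S_H(x))\le100\,\varepsilon^{-2}\|H(x,y)\|\quad\text{for all }x,y. \tag{12}$$

*Consequently,*

$$\lim_{t\downarrow0}\ \inf_{\text{local schemes}}\ \sup_{H\in\mathcal H}\frac{\|y_H(t)-y_H(0)\|}{\sqrt{2\kappa t}}=1.$$

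No randomness enters this statement, so it also applies, in each scenario, to schemes that use $\xi$ explicitly.

The proof is based on segments. A *segment rule* assigns to each nondegenerate segment $I\subset\mathcal O\cap\mathbb R^3$ a point $s(I)\in I$. We call it *consistent* if, for all points $a_1<b_1\le a_2<b_2$ of $\mathcal O\cap\mathbb R^3$ on an oriented line,

$$s[a_1,b_1]=b_1\quad\text{or}\quad s[a_2,b_2]=a_2. \tag{13}$$

**LEMMA 3.5.** *For each $\varepsilon\in(0,1)$ there is $h_0>0$ with the following property. For $h\in(0,h_0)$ and any two consistent rules $s_0,s_1$, there are segments $I,J\subset\mathcal B((1-\varepsilon/4)\kappa)$ whose corresponding endpoints are at most $h$ apart and which satisfy*

$$\|s_0(I)-s_1(J)\|\ge(1-\varepsilon)\sqrt{2\kappa h}.$$

*Proof.* We follow a great circle whose plane turns slowly, until the circle is traversed backwards. Put $\eta:=\varepsilon/3$ and $\rho:=(1-\eta)\kappa$. For a large $T\in2\pi\mathbb N$, choose a smooth function $\theta$ on $[0,T]$ that equals $0$ near $0$ and $\pi$ near $T$, with $|\theta'|,|\theta''|\le\eta/4$. Define

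$$\gamma(u):=\rho\,(\cos u,\ \sin u\cos\theta(u),\ \sin u\sin\theta(u)).$$

Then $\|\gamma\|=\rho$, $\|\gamma'\|\ge\rho$, and $\|\gamma''\|\le(1+\eta)\rho$. Moreover, $\gamma(T-u)=\gamma(u)$ for small $u\ge0$.

Let $M$ be the least odd positive integer for which $\delta:=T/M$ satisfies $(1+\eta)\rho\delta^2\le2h$. Put $c_j:=\gamma(j\delta)$ and $d:=(1-\eta)\rho\delta/2$. Let $e_j$ be the unit vector along $c_j-c_{j-1}$. For small $h$, Taylor's formula gives $\|c_j-c_{j-1}\|\ge2d$. Since projection onto $\mathcal B(2d)$ is nonexpansive,

$$d\|e_{j+1}-e_j\|\le\tfrac12\|c_{j+1}-2c_j+c_{j-1}\|\le h. \tag{14}$$

Write $s_j$ for $s_{j\bmod2}$. For $1\le j\le M$, consider the statements

$$\begin{aligned}A_j:&\quad s_j[c_j-de_j,\ c_j+de_j]=c_j-de_j,\\ B_j:&\quad s_j[c_{j-1}-de_j,\ c_{j-1}+de_j]=c_{j-1}+de_j.\end{aligned}$$

By (13), at least one of $A_j$ and $B_j$ holds. The plane bisecting $[c_0,c_1]$ orthogonally passes through the origin, and reflecting the curve in it exchanges $A_1$ and $B_1$. We may thus assume $A_1$.

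For small $h$, we have $c_{M-1}=c_1$ and $e_M=-e_1$. As $M$ is odd, $B_M$ is the same statement as $A_1$. Let $j\ge1$ be the least index for which $B_{j+1}$ holds. Then $A_j$ holds as well, since either $j=1$ or $B_j$ fails.

The segments in $A_j$ and $B_{j+1}$ are both centered at $c_j$. By (14), their corresponding endpoints are at most $h$ apart. One is evaluated by $s_0$ and the other by $s_1$. The distance between the selected points is

$$d\|e_j+e_{j+1}\|\ge2d-h=(1+o(1))\frac{(1-\eta)^{3/2}}{(1+\eta)^{1/2}}\sqrt{2\kappa h}.$$

For small $h$, this exceeds $(1-\varepsilon)\sqrt{2\kappa h}$, and $\rho+d\le(1-\varepsilon/4)\kappa$. ∎

The next lemma joins two nearby segments by a well-conditioned equation. Its proof is in the appendix.

**LEMMA 3.6.** *Let $\varepsilon\in(0,1/2]$ and $t>0$. Let $I,J$ be segments with $\mathbb H(I,J)\le(1-\varepsilon)^3t$ and $I+\mathcal B(t)\subset\mathcal O$. There is $H\in\mathcal H^{\rm pa}$, 2-Lipschitz in each of $x$ and $y$ and satisfying* (12), *such that*

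(i) *$S_H(x)=I$ for $x$ near $0$, and $H(x,y)=y-\Pi_Iy$ near $\{0\}\times I$;*

(ii) *$S_H(x)=J$ for $x$ near $t$, and $H(x,y)=y-\Pi_Jy$ near $\{t\}\times J$.*

*Proof of Theorem* 3.4. Regard a segment $I$ as a constant tube. Let $G_I:=H_I$ in the smooth case and $G_I(x,y):=y-\Pi_Iy$ in the piecewise affine case. Define $s_0(I):=y_{G_I}(0)$ and $s_1(I):=y_{G_I}(t)$.

Each of these rules, call it $s$, is consistent. Indeed, if $s[a_1,b_1]\ne b_1$, then $[a_1,b_1]$ and $[a_1,b_2]$ coincide near the selected point, and so do the corresponding equations. Lemma 2.3 gives $s[a_1,b_2]=s[a_1,b_1]<b_1$. Likewise, $s[a_2,b_2]\ne a_2$ implies $s[a_1,b_2]>a_2$. These conclusions are incompatible.

Apply Lemma 3.5 with $h=(1-\varepsilon)^3t$, and then Lemma 3.6. In the smooth case, replace the resulting mapping by $H_K$, where $K$ is its solution mapping. Lemma 2.3 gives $y_H(0)=s_0(I)$ and $y_H(t)=s_1(J)$, which proves (11). The limit follows from (11) and Proposition 2.4. ∎

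## 4. Sample average approximations.

We now examine the effect of Theorem 3.1 on the regularized SAA method. Take (8) with $\varphi(t)=t$ and $\varepsilon=1/2$. Let $\zeta$ be a random price vector, uniform on $\mathcal B(1)$ and independent of $\xi$. Consider

$$\min_{0\le x\le1}\ \mathbb E[x+\zeta^Ty(x,\xi)]. \tag{15}$$

For every scheme, the objective of (15) equals $x$, and so does the objective of each regularized problem. The only stationary point is $x=0$.

For an independent sample $(\xi^i,\zeta^i)$, $i=1,2,\dots$, the regularized SAA objective is

$$\vartheta_N(x,\mu):=x+\frac1N\sum_{i=1}^N(\zeta^i)^T\tilde y(x,\xi^i,\mu).$$

We write $\vartheta_N(x,0)$ for its limit as $\mu\downarrow0$.

**THEOREM 4.1.** *For every local scheme on $\mathcal H^\infty$ there are numbers $\bar\mu_N>0$ such that the following holds with probability one. For all large $N$ and all $\mu\in(0,\bar\mu_N]$, the function $\vartheta_N(\cdot,\mu)$ has a local minimizer in each interval $((j-1)/N,j/N)$, $j=1,\dots,N$. In particular, if $0<\mu_N\le\bar\mu_N$, every point of $[0,1]$ is a limit of local minimizers of the regularized SAA problems.*

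*Proof.* The sets below that involve quantifiers over real variables are analytic or coanalytic, and hence measurable for the completed measures.

Fix $x$, and let $x_k$ be as in Theorem 3.1. Collect the quotients $(y(x_k,\xi^i)-y(x,\xi^i))/(x_k-x)$, $i\le N$, into a vector $q_k\in\mathbb R^{nN}$. By independence, $\{q_k\}$ is unbounded with probability at least $1-2^{-N}$. In that event, the vectors whose inner products with $q_k$ remain bounded form a proper subspace. Almost surely, this subspace does not contain $(\zeta^1,\dots,\zeta^N)$. Therefore

$$P\Big(\limsup_{x'\to x}\frac{|\vartheta_N(x',0)-\vartheta_N(x,0)|}{|x'-x|}<\infty\Big)\le2^{-N}. \tag{16}$$

Let $I$ be one of the $N$ intervals. A quasiconcave function on $I$ is monotone on each of two subintervals that cover $I$, so it is differentiable almost everywhere. Integrating (16) over $I$ shows that $\vartheta_N(\cdot,0)$ is quasiconcave on $I$ with probability at most $2^{-N}$.

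Let $A_I(\bar\mu)$ be the event that $\vartheta_N(\cdot,\mu)$ is quasiconcave on $I$ for some $\mu\in(0,\bar\mu]$. These events decrease as $\bar\mu\downarrow0$. On their intersection, the pointwise limit $\vartheta_N(\cdot,0)$ is quasiconcave on $I$. We can thus choose $\bar\mu_N$ with $P(A_I(\bar\mu_N))\le2^{1-N}$ for all $N$ intervals.

Since $\sum_NN2^{1-N}<\infty$, almost surely none of these events occurs for large $N$. Finally, if a continuous function is not quasiconcave on $I$, there are $a<b<c$ in $I$ such that its value at $b$ is below its values at $a$ and $c$. It then has a local minimizer in $(a,c)$. ∎

Theorem 4.1 does not contradict [8, Theorem 4.1], since (3) fails here. It shows that no local scheme gives consistent stationary points for all $\mu_N\to0$ under the sole assumptions that the constraint is smooth and monotone, with a bounded Lipschitz solution set.

## 5. Applications to SMPECs.

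The solution sets in sections 3 and 4 lie in a ball of any prescribed radius. After a translation, the smooth examples are therefore monotone VI constraints on any box with nonempty interior. In this section, we consider a narrower and a wider class of constraints.

### 5.1. Linear complementarity constraints.

An affine mapping is determined by its restriction to any open set, so locality imposes nothing on a scheme designed only for affine problems. The usual methods, however, use only function values, and this suffices for the lower bound.

Let $n\ge8$ and $\Upsilon:=[-\kappa,\infty)^3\times\mathbb R^{n-3}_+$. Up to a shift of variables, an affine VI on $\Upsilon$ is a linear complementarity problem. Let $\mathcal A$ be the set of mappings $G(y)=My+q$, with $M$ symmetric positive semidefinite, whose VI solution set $S(G)$ is nonempty and contained in $\mathcal O$.

**DEFINITION 5.1.** *A* pointwise scheme *is a family of sets $\Gamma_\mu\subset\mathbb R^n\times\mathbb R^n$, $\mu\in(0,\mu_0)$, such that, for each $G\in\mathcal A$, the relation $(z,G(z))\in\Gamma_\mu$ has a unique solution $z_\mu(G)$, and $z_\mu(G)$ converges to a point $z(G)\in S(G)$ as $\mu\downarrow0$. Its* modulus *is*

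$$\omega(t):=\sup\ \limsup_{\mu\downarrow0}\ \sup_{x,x'\in[0,t]}\|z_\mu(G_x)-z_\mu(G_{x'})\|.$$

*The first supremum is over all families $G_x\in\mathcal A$, $x\in[0,t]$, with coefficients polynomial in $x$ and with $S(G_x)$ 1-Lipschitz in $x$.*

Tikhonov regularization and the central path are of this form. So is (5), with

$$\Gamma_\mu=\{(p(\mu,y),\ p(\mu,y)-(1+\mu)y):y\in\mathbb R^n\}.$$

Like (3), the modulus refers to the regularized solutions. A Lipschitz bound for them with a constant depending only on $n$ and $\kappa$ would give $\omega(t)=O(t)$.

**THEOREM 5.2.** *In this setting, every pointwise scheme satisfies*

$$\liminf_{t\downarrow0}\frac{\omega(t)}{\sqrt{2\kappa t}}\ge1.$$

*The scheme* (5) *satisfies $\omega(t)\le\sqrt{2\kappa t}$ for all $t>0$.*

The upper bound follows from Proposition 2.4. The lower bound is proved in the appendix.

### 5.2. $P_0$-variational inequality constraints.

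Meng and Xu allow $F(x,\cdot)$ to be a $P_0$-function. This means that, for $y\ne y'$, there is an index $i$ with $y_i\ne y_i'$ and $(y_i-y_i')(F_i(x,y)-F_i(x,y'))\ge0$. In this class even nonlocal regularizations fail.

Continuous nonconvex-valued mappings without continuous selections are classical [2, Chapter 1]. The example below realizes such an obstruction with a smooth $P_0$-function and a Lipschitz solution set.

*Example* 5.3. Let $\mathcal X$ be the closed unit disc in $\mathbb C$. Write $y=(z,u)\in\mathbb C\times\mathbb R$, and let $\Upsilon=[-1,1]^2\times[0,1]$. Put $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ otherwise. With $a(x):=\psi(|x|)\sin(1/|x|)$, define

$$F(x,z,u):=\Big(\psi(|z|^2-a(x)^2)\,z+\psi(|x|)\Big(z-\frac{x}{|x|}\bar z\Big),\ \ a(x)\big(a(x)^2-|z|^2\big)\Big),$$

extended by continuity to $x=0$. This mapping is $C^\infty$.

The first block is the gradient of a sum of two convex functions of $z$. Their sets of minimizers are the disc $|z|\le|a(x)|$ and, for $x\ne0$, the line $\mathbb R\sqrt x$. The first block is thus monotone. Since $F$ does not depend on $u$, it is a $P_0$-function.

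Let $w^2=a(x)^2x/|x|$, with $w=0$ at $x=0$. The solution set is

$$S(x)=\big([-w,w]\times\{u_0\}\big)\cup\big(\{-w,w\}\times[0,1]\big),$$

where $u_0=0$ if $a(x)\ge0$ and $u_0=1$ otherwise.

The mapping $S$ is Lipschitz. Indeed, $a$ and the local branches of $w$ have gradients bounded by a constant $C$. If $a$ has no zero on $[x,x']$, following one branch gives $\mathbb H(S(x),S(x'))\le C|x-x'|$. Otherwise, comparison with $\{0\}\times[0,1]$ gives the bound $|a(x)|+|a(x')|\le C|x-x'|$.

Suppose that $(z(x),u(x))$ is a continuous selection near $0$. On a circle $|x|=r$ where $a>0$, the function $u$ must vanish somewhere. Otherwise $z/a$ would be a continuous square root of $x/|x|$ on that circle. Likewise, $u$ equals $1$ somewhere on each circle where $a<0$. Circles of both kinds accumulate at $0$, a contradiction.

Hence no regularization of this VI, local or not, can converge to a solution for every $x$ and satisfy (3). ∎

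## 6. Concluding remarks.

For $n=1$, the point of least norm is 1-Lipschitz in the solution set, so Theorem 3.1 starts in the lowest possible dimension. For $n=2$, we have determined the optimal exponent but not the optimal constant. We do not claim that the dimension in Theorem 5.2 is minimal. Our lower bounds give smoothness and a uniform error bound separately, not together. Finally, Theorem 4.1 concerns rapidly decreasing regularization parameters and does not exclude consistency for slowly decreasing ones.

## Appendix.

*Proof of Lemma* 3.6. Choose a symmetric polytope $W$ with $\mathcal B(1-\varepsilon)\subset W\subset\mathcal B(1)$. Its norm satisfies $\|\cdot\|\le\|\cdot\|_W\le\|\cdot\|/(1-\varepsilon)$. Put

$$\tau:=(1-\varepsilon)t,\qquad\alpha:=\min\{(x-\varepsilon t/2)_+,\tau\},\qquad\beta:=\tau-\alpha.$$

With $A:=I+\alpha W$ and $B:=J+\beta W$, define

$$H(x,y):=(y-\Pi_Ay)+(y-\Pi_By).$$

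This is the gradient of $\frac12\operatorname{dist}(y,A)^2+\frac12\operatorname{dist}(y,B)^2$. The projections solve strictly convex quadratic programs with right-hand sides affine in $\alpha$, so $H$ is piecewise affine.

*The solution set.* For each $k\in I$ there is $l\in J$ with $\|k-l\|_W\le(1-\varepsilon)\tau$. The point $m:=k+(\alpha/\tau)(l-k)$ satisfies

$$\|m-k\|_W\le(1-\varepsilon)\alpha,\qquad\|m-l\|_W\le(1-\varepsilon)\beta. \tag{17}$$

Hence $A\cap B\neq\emptyset$ and $S_H(x)=A\cap B\subset\mathcal O$.

Suppose $k+\alpha w\in A\cap B$ with $k\in I$ and $w\in W$, and let $\alpha$ decrease by $\delta$. Then $k+(\alpha-\delta)w$ lies in the new intersection. An increase of $\alpha$ is handled symmetrically, so $S_H$ is a tube. Properties (i) and (ii) follow from $I\subset\operatorname{int}(J+\tau W)$ and $J\subset\operatorname{int}(I+\tau W)$.

*The Lipschitz constants.* Each term of $H$ is nonexpansive in $y$. For $0<\alpha<\alpha'$, write the residuals of the projections onto $I+\alpha W$ and $I+\alpha'W$ as

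$$r=y-k-\alpha w,\qquad r'=y-k'-\alpha'w'.$$

Here $r$ is normal to $I$ at $k$ and to $W$ at $w$, and similarly for $r'$. Monotonicity of normal cones gives

$$\|r-r'\|^2\le(\alpha'-\alpha)\langle w',r-r'\rangle.$$

So $\|r-r'\|\le\alpha'-\alpha$, and this extends to $\alpha=0$ by continuity. The second term is treated in the same way.

*The error bound.* By symmetry, assume $\beta\ge\tau/2$. Let $\delta$ be the larger of the $W$-distances from $y$ to $A$ and to $B$. Take $y_1\in A$ with $\|y-y_1\|_W\le\delta$, and $k\in I$ with $\|y_1-k\|_W\le\alpha$. Let $m$ be as in (17).

The $W$-distance from $y_1$ to $J$ is at most $\beta+2\delta$. By convexity, the point

$$y_2:=(1-\lambda)y_1+\lambda m,\qquad\lambda:=\frac{2\delta}{2\delta+\varepsilon\beta},$$

lies in $A\cap B$. Moreover, $\|y_2-y_1\|_W\le2\alpha\lambda\le4\delta/\varepsilon$. Thus $D:=\operatorname{dist}(y,A\cap B)\le5\delta/\varepsilon$. Finally,

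$$\|H\|\,D\ge\langle H,y-\Pi_{A\cap B}y\rangle\ge\operatorname{dist}(y,A)^2+\operatorname{dist}(y,B)^2\ge\frac{\delta^2}{4}\ge\frac{\varepsilon^2D^2}{100}.$$

This is (12). ∎

*Proof of the lower bound in Theorem* 5.2. By rescaling $x$, we see that $\omega$ is nondecreasing. We may assume that $\omega(t)\to0$ as $t\downarrow0$, since otherwise there is nothing to prove. We shall extract a consistent segment rule from the scheme.

A *path of length* $\ell$ is a polynomial family in $\mathcal A$, parameterized by $[0,1]$, whose solution set is $\ell$-Lipschitz. The selections at its two ends differ by at most $\omega(\ell)$.

*Step 1: cutting a solution set.* A *slice* is a nonempty set $P=\{y\in\Upsilon:Ay=b\}\subset\mathcal O$. It is the solution set of $G(y)=A^T(Ay-b)$. Linear interpolation between two such mappings for the same slice has a constant solution set. Hence $z(G)$ depends only on $P$, and we write $z(P)$. We claim that

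$$z(P\cap Z)=z(P)\quad\text{for every hyperplane }Z\ni z(P). \tag{18}$$

Let $Z=\{y:c^Ty=\beta_0\}$ and $G^\beta(y):=G(y)+c(c^Ty-\beta)$. Let $\bar A$ be $A$ with the row $c^T$ appended. Then

$$S(G^\beta)=\{y\in\Upsilon:\bar Ay=\Pi_{\bar A\Upsilon}(b,\beta)\}.$$

By Hoffman's theorem [6], the solution set of a feasible linear system with a fixed matrix is Lipschitz in the right-hand side. So $S(G^\beta)$ is $C$-Lipschitz in $\beta$ for some $C$, and $G^\beta\in\mathcal A$ for $\beta$ near $\beta_0$.

Put $\beta_\mu:=c^Tz_\mu(G)$, which tends to $\beta_0$. The mappings $G^{\beta_\mu}$ and $G$ have the same value at $z_\mu(G)$. By uniqueness, $z_\mu(G^{\beta_\mu})=z_\mu(G)$. The definition of $\omega$, applied to $\beta\in[\beta_0-\eta,\beta_0+\eta]$, now yields

$$\|z(G)-z(G^{\beta_0})\|\le\omega(2C\eta)$$

for all small $\eta>0$. This proves (18).

*Step 2: lifting segments.* Write $y=(w,v,u)\in\mathbb R^3\times\mathbb R^2\times\mathbb R^3$, with any further coordinates fixed at zero. For distinct $a,b\in\mathcal O\cap\mathbb R^3$ and small $\delta>0$, let $P_\delta(a,b)$ be the slice

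$$v_1+v_2=\delta,\qquad\delta w=v_1a+v_2b,\qquad u=0.$$

Linear interpolation from $(a,b,\delta)$ to $(a',b',\delta')$ gives a path of length $\max\{\|a-a'\|,\|b-b'\|\}+|\delta-\delta'|$. Hence $z(P_\delta(a,b))$ converges as $\delta\downarrow0$, and it is within $\omega(\delta)$ of its limit. The limit has the form $(s(a,b),0,0)$ with $s(a,b)\in[a,b]$, and

$$\|s(a,b)-s(a',b')\|\le\omega(\max\{\|a-a'\|,\|b-b'\|\}). \tag{19}$$

Fix a line with arc length parameterization $w(\sigma)$, and identify its points with their parameters. Let $\Delta_k$ be the unit simplex in $\mathbb R^k$. Let $\chi_{ab}(\sigma)\in\mathbb R^2$ be the barycentric coordinates of $\sigma$ with respect to $(a,b)$.

Take $\tau\in\mathbb R^3$ whose entries span a nondegenerate interval $I\subset\mathcal O$. Take an affine mapping $\chi$ with $\chi(I)\subset\Delta_2$. For small $\delta$ and $0<\eta\le\delta$, the set

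$$T(\chi,\eta):=\{(w(\tau^T\lambda),\ \delta\chi(\tau^T\lambda),\ \eta\lambda):\lambda\in\Delta_3\}$$

is the slice defined by

$$w=w(\sigma),\qquad v=\delta\chi(\sigma),\qquad u_1+u_2+u_3=\eta,\qquad\tau^Tu=\eta\sigma.$$

Here $\sigma$ is regarded as an affine function of $w$.

Let $a',b'$ be the endpoints of $I$, in either order. Starting from $T(\chi,\delta)$, move $\chi$ linearly to $\chi_{a'b'}$. Then decrease $\eta$ from $\delta$ to $0$; at $\eta=0$ the same equations describe $P_\delta(a',b')$. Both paths have length at most $2\delta$. Therefore

$$\|z(T(\chi,\delta))-(s(a',b'),0,0)\|\le3\omega(2\delta). \tag{20}$$

Letting $\delta\downarrow0$ shows that $s(a',b')=s(b',a')$. Thus $s$ is a segment rule.

*Step 3: shrinking a segment.* Let $c=s[a,b]$. Suppose that $[c-\alpha,c+\beta]\subset(a,b)$, where $\alpha,\beta>0$ and $1/2\le\alpha/\beta\le2$. We claim that

$$s[c-\alpha,c+\beta]=c. \tag{21}$$

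By symmetry, assume $\alpha\le\beta$. The prism

$$P:=\{(w(\sigma),\delta\chi_{ab}(\sigma),\delta\lambda):\sigma\in[a,b],\ \lambda\in\Delta_3\}$$

is a slice, joined to $P_\delta(a,b)$ by a path of length $\delta$. So $z(P)$ has parameters $(c_\delta,\lambda)$ with $c_\delta\to c$.

Number the indices so that $\lambda_1\le\lambda_2\le\lambda_3$, and set

$$\tau_1:=c_\delta+\beta,\qquad\tau_2:=c_\delta-\alpha,\qquad\tau_3:=c_\delta+(\lambda_2\alpha-\lambda_1\beta)/\lambda_3 .$$

Then $\tau^T\lambda=c_\delta$, and $-\alpha\le\alpha-\beta\le\tau_3-c_\delta\le\alpha$. The entries of $\tau$ therefore span $[c_\delta-\alpha,c_\delta+\beta]$, which lies in $[a,b]$ for small $\delta$.

The hyperplane $\tau^Tu=\delta\sigma$ contains $z(P)$ and cuts $P$ in $T(\chi_{ab},\delta)$. By (18) and (20),

$$|s[c_\delta-\alpha,c_\delta+\beta]-c_\delta|\le3\omega(2\delta).$$

Letting $\delta\downarrow0$ and using (19) gives (21).

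*Step 4: consistency.* Suppose that $c=s[a,b]\in(a,b)$. Choose $r>0$ with $[c-3r,c+3r]\subset(a,b)$. For $(a',b')$ near $(a,b)$, the same inclusion holds, and $c':=s[a',b']$ is within $r$ of $c$. Applying (21) to both segments gives

$$c=s[c-3r,c+3r]=c'.$$

So $s$ is locally constant wherever it selects an interior point.

Now let $a_1<b_1\le a_2<b_2$, and suppose that $s[a_1,b_1]<b_1$. If the continuous function $b\mapsto s[a_1,b]$ were not constant on $[b_1,b_2]$, it would take some value in $(a_1,b_1)$. The corresponding level set would be nonempty, open, and closed in $[b_1,b_2]$, a contradiction. Hence $s[a_1,b_2]<b_1$.

In the same way, $s[a_2,b_2]>a_2$ implies $s[a_1,b_2]>a_2$. The two conclusions are incompatible, which proves (13).

Finally, apply Lemma 3.5 with $s_0=s_1=s$ and $h=t$. By (19), $\omega(t)\ge(1-\varepsilon)\sqrt{2\kappa t}$ for every $\varepsilon\in(0,1)$ and all sufficiently small $t$. ∎

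## REFERENCES

[1] H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems* II. *A framework for nonlinear conditioning*, SIAM J. Optim., 3 (1993), pp. 359–381.

[2] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[3] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, *Boundary measures for geometric inference*, Found. Comput. Math., 10 (2010), pp. 221–240. Earlier version: *Stability of boundary measures*, arXiv:0706.2153.

[4] L. Chen, J. Xu, and J. Zhang, *On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis*, in Proceedings of the Conference on Learning Theory, 2024; arXiv:2301.00712.

[5] J. W. Daniel, *The continuity of metric projections as functions of the data*, J. Approx. Theory, 12 (1974), pp. 234–239.

[6] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

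[7] S. Masiha, Z. Shen, N. Kiyavash, and N. He, *Select-then-differentiate: Solving Bilevel Optimization with Manifold Lower-level Solution Sets*, preprint, arXiv:2605.09209, 2026.

[8] F. Meng and H. Xu, *A regularized sample average approximation method for stochastic mathematical programs with nonsmooth equality constraints*, SIAM J. Optim., 17 (2006), pp. 891–919.

[9] J. F. Nash, *The bargaining problem*, Econometrica, 18 (1950), pp. 155–162.

[10] K. Przesławski and D. Yost, *Continuity properties of selectors and Michael's theorem*, Michigan Math. J., 36 (1989), pp. 113–134.

[11] S. M. Robinson, *Generalized equations and their solutions, part* II: *Applications to nonlinear programming*, Math. Programming Stud., 19 (1982), pp. 200–221.
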